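\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\df}{:=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ind}{\mathrm{I}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\transp}{^{\mathsf{T}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Relative Value Iteration and Escape of Mass]
{Relative Value Iteration and Escape of Mass\\ in Stochastic Differential Games}
\author{Claude}
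\date{Autonomous unpublished manuscript}

\begin{abstract}
We fix a nondegenerate controlled diffusion in $\R^d$, with locally Lipschitz
coefficients of linear growth, and consider all zero-sum games in which two
players share the control of its drift. The running payoff may be unbounded,
but its minimax value must be a bounded function of the state. We show that the
relative value iteration converges for all these games if and only if the
diffusion is uniformly stable. This follows from an exact formula. Let $\rho$ be
the largest mass that the invariant measures of stationary controls can lose at
infinity, with $\rho=1$ if some such control is unstable. Over the games whose
running payoff has minimax value in $[0,1]$, the supremum of the asymptotic
oscillation of the value per unit time equals $\rho/(2-\rho)$. Every
$\rho\in(0,1)$ occurs in the plane. In particular, positive recurrence under all
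stationary controls implies neither tightness of the invariant measures nor
convergence of the iteration.
\end{abstract}

\maketitle

\section{Introduction}
Arapostathis, Borkar and Kumar \cite{ABK} solve the ergodic Isaacs equation
under uniform stability, and prove convergence of the relative value iteration
under the stronger hypothesis of geometric ergodicity. They observe that their
Lyapunov condition for uniform stability is equivalent to tightness of the
invariant measures. In this paper we ask how much stability the iteration itself
requires. For which controlled diffusions does it converge, no matter how the
control is divided between the players and no matter what they are paid? For
payoffs whose minimax value is bounded, the answer is exactly the uniformly
stable ones.

In Section~2 we describe the games and introduce the escaping mass
$\rho\in[0,1]$, which vanishes precisely under uniform stability. In Section~3 we
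prove that the iteration converges when $\rho=0$, without geometric ergodicity.
Section~4 contains the main result. Suppose that the minimax value of the running
payoff lies in $[0,1]$. Then the lower and upper limits $\underline\beta$ and
$\overline\beta$ of the value per unit time satisfy
\[
\overline\beta-\underline\beta\;\le\;
\rho\,\min\{\overline\beta,\,1-\underline\beta\}\,,
\]
and this is sharp for every controlled diffusion in our class. The games that
show sharpness have locally Lipschitz data. When $0<\rho<1$ their running payoff
need not be bounded above or below. We make no claim of necessity for bounded
payoffs, or for a division of the control that is prescribed in advance. In
Section~5 we show by an explicit planar example that every $\rho\in(0,1)$ occurs.

Earlier work on the relative value iteration for diffusions gives sufficient
conditions. These are geometric ergodicity in \cite{AB12,ABK}, and a near-monotone
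cost with an integrability hypothesis in \cite{ABK14}. Exponential rates for control
problems are obtained in \cite{AP} under Lyapunov conditions. The idea of
characterizing the dynamics for which all payoffs behave well comes from Akian,
Gaubert and Hochart \cite{AGH}, who treat finite state spaces; see \cite{Hochart} for
deterministic differential games. Particular games with oscillating values were
constructed by Vigeral \cite{Vigeral} and Ziliotto \cite{Ziliotto}. Here such a game
is built on every diffusion that is not uniformly stable, and the largest amplitude
is identified. For countable controlled chains, loss of tightness in spite of
positive recurrence goes back to Fisher and Ross \cite{FR}. For nondegenerate
diffusions it is announced in \cite{AB10} that this cannot happen. Our example
contradicts that statement; see Remark~\ref{R5.1}.

\section{Problem Description}

\subsection{State dynamics}
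Let $U$ be a compact metric space, and consider the controlled diffusion
\begin{equation}\label{sde}
\D X(t)\;=\;b\bigl(X(t),u(t)\bigr)\,\D t+\sigma\bigl(X(t)\bigr)\,\D W(t)
\end{equation}
in $\R^d$, where $W$ is a standard Wiener process.

\smallskip
\noindent\emph{Assumptions on the Data:} The following hold throughout.
\begin{itemize}
\item[(A1)] The drift $b$ is continuous on $\R^d\times U$. Both $b$ and $\sigma$ are
locally Lipschitz and of at most linear growth in $x$, uniformly in $u$.
\item[(A2)] The matrix $a(x)\df\sigma(x)\sigma(x)\transp$ is positive definite for
every $x$.
\end{itemize}

For $f\in C^2(\R^d)$ put
\[
Af\df\tfrac12\mathrm{tr}(a\nabla^2f)\,,\quad
L^uf\df Af+b(\cdot,u)\cdot\nabla f\,,\quad
L^+f\df\max_{u\in U}L^uf\,,\quad L^-f\df\min_{u\in U}L^uf\,.
\]
The operator $L^+$ is sublinear, and $L^-f=-L^+(-f)$. We write $B_R$ for the open ball
of radius $R$ about the origin, and $\zeta_R$ for a smooth function with
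$\Ind_{B_R}\le\zeta_R\le\Ind_{B_{R+1}}$. All balls are centered at the origin. The
notation $f=o(g)$ refers to $|x|\to\infty$, uniformly for $t$ in bounded intervals
if $f$ depends on time. By (A1), the function $\ell(x)\df\frac12\log(1+|x|^2)$
satisfies, for some constant $\kappa$,
\begin{equation}\label{ell}
|L^u\ell|+\nabla\ell\transp a\,\nabla\ell\;\le\;\kappa\qquad\forall u\in U\,.
\end{equation}

A stationary Markov control is a Borel map $v\colon\R^d\to\mathcal P(U)$, and $L^v$ is
the corresponding averaged generator. We call $v$ \emph{stable} if its diffusion is
positive recurrent. In that case $\eta_v$ denotes the invariant probability measure.
We use the ergodic theorem and the following standard facts \cite[Chapter~2]{ABG}.
If $v$ is stable, then $\eta_v(L^vf)=0$ for $f\in C^2_c(\R^d)$. If a nonnegative
$\cW\in C^2(\R^d)$ satisfies $L^v\cW\le-1$ outside a compact set, then $v$ is stable.
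If $v$ is stable and $L^v\cW\le c-g$ with $\cW,g\ge0$, then $\eta_v(g)\le c$.

\subsection{Zero-sum games}

\begin{definition}
A \emph{game over $(b,\sigma)$} consists of compact metric spaces $U_1$, $U_2$, a drift
$\Bar b$ and a real-valued payoff $\Bar h$. These are continuous on
$\R^d\times U_1\times U_2$, locally Lipschitz in $x$ uniformly in the actions, and
$\Bar b(x,u_1,u_2)\in\conv b(x,U)$. The Isaacs operator of the game is
\[
F[f]\;\df\;Af+\min_{v_2\in\mathcal P(U_2)}\;\max_{v_1\in\mathcal P(U_1)}
\iint\bigl(\Bar b\cdot\nabla f+\Bar h\bigr)\,\D v_1\,\D v_2\,.
\]
Thus $F[0](x)$ is the minimax value of $\Bar h(x,\cdot,\cdot)$. The game is
\emph{normalized} if $0\le F[0]\le1$.
\end{definition}

A game as in \cite{ABK} is a game over its own dynamics, with $U=U_1\times U_2$. Every
game over $(b,\sigma)$ satisfies
\begin{equation}\label{extremal}
L^-(f-g)\;\le\;F[f]-F[g]\;\le\;L^+(f-g)\,,
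\end{equation}
and so do the operators $L^\pm$ in place of $F$. We consider the discounted equation,
the value iteration and the relative value iteration:
\begin{align}
\alpha\psi_\alpha&\;=\;F[\psi_\alpha]\,,&&\alpha\in(0,1]\,,\label{disc}\\
\partial_tV&\;=\;F[V]\,,&&V(0,\cdot)=\varphi_0\,,\label{VI}\\
\partial_t\varphi&\;=\;F[\varphi]-\varphi(t,0)\,,&&\varphi(0,\cdot)=\varphi_0\,.
\label{RVI}
\end{align}
Here $\varphi_0\in C^2(\R^d)$, and solutions are classical and continuous up to $t=0$.
Solutions of \eqref{VI} and \eqref{RVI} correspond to each other through
\begin{equation}\label{link}
V(t,x)-\varphi(t,x)\;=\;\int_0^t\varphi(s,0)\,\D s\;=\;\int_0^t\E^{s-t}\,V(s,0)\,\D s\,.
\end{equation}

We rely on the classical local theory of these semilinear equations
\cite{GT,KS,LSU}. The Dirichlet problems on balls are solvable. An inequality
$|Af-f_0|\le C|\nabla f|$ can be written as a linear equation with bounded measurable
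drift. Hence the interior $W^{2,p}$ estimates, the Harnack inequality with bounded
right-hand side, and the strong maximum principle apply to it, and the same is true
in the parabolic case.

On unbounded domains we use the following \emph{comparison principle}. Let
$\Lambda\ge0$ be inf-compact with $L^+\Lambda\le k$, and let $D$ be $\R^d$ or the
exterior of a closed ball. Suppose that $\partial_tz\le L^+z$ in $(0,T]\times D$, that
$z\le0$ on the parabolic boundary, and that $z^+=o(\Lambda)$. Then $z\le0$, as one
sees at a maximum of $z-\delta(\Lambda+(k+1)t)$. In the same way, $\alpha z\le L^+z$
in $D$, $z\le0$ on $\partial D$ and $z^+=o(\Lambda)$ imply $z\le0$. The choice
$\Lambda=\ell$ covers all $z$ that are bounded above.

If $F[0]$ and $\varphi_0$ are bounded, then exhaustion by balls and comparison give a
unique bounded solution of \eqref{disc}, and unique solutions of \eqref{VI} and
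\eqref{RVI} that are bounded on finite time intervals. These are the solutions we mean
in that case. The functions $\psi_\alpha$ and $V$ are limits of the values of the
discounted and finite horizon games stopped on leaving a large ball. For a
normalized game with $\varphi_0=0$, comparison gives $0\le V(s,\cdot)\le s$ and then
$V(t,\cdot)\le V(t+s,\cdot)\le V(t,\cdot)+s$. Thus
\begin{equation}\label{basic}
0\le\alpha\psi_\alpha\le1\,,\qquad 0\le\partial_tV\le1\,,\qquad0\le\varphi(t,0)\le1\,.
\end{equation}

\subsection{Escape of mass}

\begin{definition}
If every stationary Markov control of \eqref{sde} is stable, the \emph{escaping mass} is
\[
\rho\;\df\;\lim_{R\to\infty}\;\sup_v\;\eta_v(B_R^c)\,.
\]
Otherwise $\rho\df1$. The diffusion is \emph{uniformly stable} if $\rho=0$.
\end{definition}

The stability part of hypothesis (A3$'$) in \cite{ABK} is the following condition,
which we assume only where stated.
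\begin{itemize}
\item[(U)] There are inf-compact functions $\cV\in C^2(\R^d)$ and $g\in C(\R^d)$, with
$\cV,g\ge1$, and a constant $k_0$ such that $L^+\cV\le k_0-g$.
\end{itemize}

The next two lemmas express $\rho$ through Lyapunov functions. They are versions of the
uniform recurrence results in \cite{AB10} and \cite[Section~3.3]{ABG}. We prove them
because we need the exact constants and a locally Lipschitz drift.

\begin{lemma}\label{L2.1}
Let $g\colon\R^d\to[0,1]$ be Lipschitz and equal to $1$ outside a closed ball $K$. There
exist $r\in[0,1]$ and $\cW\in C^2(\R^d)$ with $\min\cW=0$ and $L^+\cW=r-g$, such that
for every $\varepsilon>0$ some $\chi\in C_c^2(\R^d)$ satisfies
$L^+\chi\ge r-g-\varepsilon$. If all stationary Markov controls are stable, then
$r=\sup_v\eta_v(g)$.
\end{lemma}

\begin{proof}
Let $\psi_\alpha$ be the bounded solution of $\alpha\psi_\alpha=L^+\psi_\alpha+g$, and
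let $m_\alpha\df\min_K\psi_\alpha$. Since $\alpha m_\alpha\le1$, comparison outside $K$
gives $\psi_\alpha\ge m_\alpha$ on $\R^d$. The nonnegative function
$\psi_\alpha-m_\alpha$ vanishes somewhere in $K$, and $|L^+\psi_\alpha|\le1$. By the
Harnack inequality it is locally bounded, uniformly in $\alpha$. By the interior
estimates, along some sequence $\alpha\downarrow0$ we have $\alpha m_\alpha\to r$ and
$\psi_\alpha-m_\alpha\to\cW$ in $C^2_{loc}$. This gives $r$ and $\cW$.

Fix $\alpha$ with $\alpha m_\alpha\ge r-\varepsilon/2$. Choose $\delta>0$ with
$\delta\kappa\le\varepsilon/2$ and $\delta\ell\le1$ on $K$. Let $\Theta$ be smooth and
convex, with $\Theta=0$ on $(-\infty,-2]$ and $\Theta'=1$ on $[-1,\infty)$. Then
$\chi\df\Theta(\psi_\alpha-\delta\ell)$ has compact support, and
\[
L^+\chi\;\ge\;\Theta'(\psi_\alpha-\delta\ell)\,(r-g-\varepsilon)\;\ge\;r-g-\varepsilon\,.
\]
The last step holds because the first factor is $1$ on $K$ and the second is negative
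outside $K$.

Suppose that all controls are stable. The equation for $\cW$ gives $\eta_v(g)\le r$ for
all $v$. A measurable maximizing selector $v$ for $L^+\chi$ has
$\eta_v(g)\ge r-\varepsilon$.
\end{proof}

\begin{lemma}\label{L2.2}
\begin{itemize}
\item[(a)] If a nonnegative $\cW\in C^2(\R^d)$ satisfies $L^+\cW\le-1$ outside a compact
set, then $\rho<1$. Conversely, if $\rho<r<1$, there are a closed ball $K$ and an
inf-compact $\cW\in C^2(\R^d)$, $\cW\ge1$, such that
\begin{equation}\label{foster}
L^+\cW\;\le\;r-\Ind_{K^c}\,.
\end{equation}
\item[(b)] Condition \textup{(U)} holds if and only if $\rho=0$.
\item[(c)] If $\rho=1$, there is a locally Lipschitz drift $\Tilde b(x)\in\conv b(x,U)$
whose diffusion satisfies $\frac1t\int_0^t\Prob_0(X(s)\in B_R)\,\D s\to0$ as
$t\to\infty$, for every $R$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Under the first hypothesis every $v$ is stable, and
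$L^+\cW\le C-(C+1)\Ind_{K^c}$ for some $C>0$ and some ball $K$. Hence
$\rho\le C/(C+1)$. For the converse choose $R$ with $\sup_v\eta_v(B_R^c)<r$. Apply
Lemma~\ref{L2.1} to $g=1-\zeta_R$, and add $1+\delta\ell$ to the resulting function,
with $\delta>0$ small.

(b) Under (U) every $v$ is stable and $\eta_v(g)\le k_0$, so $\rho=0$. Conversely, let
$\rho=0$. If $R_j\to\infty$ fast enough, then $g\df1+\sum_j(1-\zeta_{R_j})$ satisfies
$k\df\sup_v\eta_v(g)<\infty$. Lemma~\ref{L2.1}, applied to $(g\wedge n)/n$, gives
$\cW_n$ with $\min\cW_n=0$ and $L^+\cW_n=r_n-g\wedge n$, where $0\le r_n\le k$. At a zero
of $\cW_n$ we have $L^+\cW_n\ge0$. So for $n>k$ the zeros lie in the compact set
$\{g\le k\}$. The Harnack inequality and the interior estimates yield a subsequential
limit $\cW\ge0$ with $L^+\cW\le k-g$. Take $\cV=\cW+\ell+1$.

(c) We construct locally Lipschitz drifts $\Tilde b_k(x)\in\conv b(x,U)$ and functions
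$\chi_k\in C^2_c(\R^d)$, starting from $\Tilde b_0=b(\cdot,u)$ for some $u$. At step
$k\ge1$ choose $R\ge k$ such that $B_R$ contains the supports of
$\chi_1,\dots,\chi_{k-1}$. Apply Lemma~\ref{L2.1} to $g=1-\zeta_k$ and the controlled
drift
\[
\zeta_R(x)\,\Tilde b_{k-1}(x)+\bigl(1-\zeta_R(x)\bigr)\,b(x,u)\,.
\]
This drift equals $b$ outside $B_{R+1}$, so $r<1$ would give $\rho<1$ by (a). Hence
$r=1$. Let $\chi_k$ be the function given by the lemma for $\varepsilon=1/k$. Near each
point, one fixed $u$ attains the maximum over controls up to $1/k$. A partition of
unity therefore gives $\Tilde b_k$, equal to $\Tilde b_{k-1}$ on $B_R$, with
\[
A\chi_k+\Tilde b_k\cdot\nabla\chi_k\;\ge\;\zeta_k-2/k\,.
\]
The sequence $\Tilde b_k$ is eventually constant on each ball, and its limit $\Tilde b$
satisfies all these inequalities. By It\^o's formula the upper limit of the mean
fraction of time spent in $B_k$ is at most $2/k$. Let $k\to\infty$.
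\end{proof}

\begin{lemma}\label{L2.3}
Let $\cW\in C^2(\R^d)$ be positive and inf-compact, let $\gamma$ be a positive continuous
function, and suppose that $L^+\cW\le-\gamma$ outside a closed ball $K$. There is a
constant $C$ such that $|f|\le C+2\cW$ whenever $\alpha\in[0,1]$, $f\in C^2(\R^d)$,
$f(0)=0$, $f=o(\cW)$, and
\[
L^+f-\alpha f\ge-\gamma\,,\qquad L^-f-\alpha f\le\gamma\,.
\]
\end{lemma}

\begin{proof}
Let $m\df\max_K|f|$. If $f-m-2\cW$ is positive somewhere, it has a positive maximum
outside $K$. At that point $-\gamma\le L^+f\le2L^+\cW\le-2\gamma$, which is impossible.
The same applies to $-f$, so $|f|\le m+2\cW$.

Suppose that $m_n\to\infty$ for a sequence of admissible pairs $(\alpha_n,f_n)$. By the
interior estimates, along a subsequence $\alpha_n\to\alpha$ and $f_n/m_n\to f$ in
$C^1_{loc}$ and weakly in $W^{2,p}_{loc}$, $p>d$. The limit satisfies
$|Af-\alpha f|\le C_R|\nabla f|$ on each $B_R$. Also $|f|\le1=\max_K|f|$ and $f(0)=0$.
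This contradicts the strong maximum principle.
\end{proof}

Suppose that $\rho<1$. By Lemmas~\ref{L2.2}\,(a) and~\ref{L2.3}, there is a continuous
function $Q$ such that
\begin{equation}\label{osc}
|f-f(0)|\le Q\quad\text{for all bounded $f\in C^2(\R^d)$ with $L^+f\ge-1$ and
$L^-f\le1$}\,.
\end{equation}
By \eqref{extremal} and \eqref{basic}, this applies to $\psi_\alpha$ and to $V(t,\cdot)$
in every normalized game with $\varphi_0=0$.

\section{Relative Value Iteration}
We first show that uniform stability is sufficient. The proof in \cite{ABK} shows that
$V(t,x)-\beta t$ converges, using a bound on $\Exp_x[\cV(X(t))]$ that is uniform in
time. Condition (U) gives no such bound. We work instead with differences of values at
two points. This is the analytic form of the classical coupling of two independent
copies.

\begin{theorem}\label{T3.1}
Assume \textup{(U)}, and consider a game over $(b,\sigma)$ with $F[0]=o(g)$. There is a
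unique pair $(\beta,\varphi^*)\in\R\times C^2(\R^d)$ such that
\[
F[\varphi^*]=\beta\,,\qquad\varphi^*(0)=0\,,\qquad\varphi^*=o(\cV)\,.
\]
If $\varphi_0=o(\cV)$, then \eqref{RVI} has a unique solution $\varphi=o(\cV)$, and
$\varphi(t,\cdot)\to\varphi^*+\beta$ locally uniformly as $t\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{extremal}, for each $\varepsilon>0$ there is $C_\varepsilon$ such that
\[
F[\varepsilon\cV]\le C_\varepsilon\,,\qquad F[-\varepsilon\cV]\ge-C_\varepsilon\,,\qquad
|\varphi_0|\le\varepsilon\cV+C_\varepsilon\,.
\]
Exhaustion by balls therefore gives solutions of \eqref{disc} and \eqref{VI} with
$|\psi_\alpha|\le\varepsilon\cV+C_\varepsilon/\alpha$ and
$|V|\le\varepsilon\cV+C_\varepsilon(1+t)$ for every $\varepsilon$. They are unique in the
class $o(\cV)$, by comparison with $\Lambda=\cV$. By \eqref{link} the same holds for
\eqref{RVI}.

Let $c>0$ bound $|\alpha\psi_\alpha(0)|$. Apply Lemma~\ref{L2.3} to
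$f=\psi_\alpha-\psi_\alpha(0)$, with $\gamma=c+|F[0]|$ and $\cW=\varepsilon\cV$. We obtain
$|f|\le C'_\varepsilon+2\varepsilon\cV$, uniformly in $\alpha$. A subsequential limit as
$\alpha\downarrow0$ gives a pair $(\beta,\varphi^*)$ with the stated properties.

Define
\[
\Phi(t,x)\df V(t,x)-\beta t-\varphi^*(x)\,,\qquad
\Psi(t,\xi)\df\Phi(t,x)-\Phi(t,y)\,,\quad\xi=(x,y)\,.
\]
Let $\mathcal L^\pm\df L^\pm_x+L^\pm_y$ and $\cU(\xi)\df\cV(x)+\cV(y)$. By
\eqref{extremal},
\begin{equation}\label{doubled}
L^-\Phi\le\partial_t\Phi\le L^+\Phi\,,\qquad
\mathcal L^-\Psi\le\partial_t\Psi\le\mathcal L^+\Psi\,.
\end{equation}
Choose a closed ball $K$ such that $\mathcal L^+\cU\le-1$ outside $K\times K$, and put
$m(t)\df\max_{K\times K}\Psi(t,\cdot)\ge0$.

For $\delta>0$, the function $\Psi(s,\xi)-2\delta\,\cU(\xi)-\delta(t-s)$ attains its
maximum over $[0,t]\times\R^{2d}$. At a maximum point with $s>0$ and
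$\xi\notin K\times K$ we would have
$-\delta\le\partial_s\Psi\le\mathcal L^+\Psi\le-2\delta$. Hence, with
$c_\delta\df\sup\,(\Psi(0,\cdot)-2\delta\,\cU)<\infty$,
\begin{equation}\label{memory}
\Psi(t,\xi)\;\le\;2\delta\,\cU(\xi)+\max\Bigl\{c_\delta-\delta t\,,\;
\max_{0\le s\le t}\bigl[m(s)-\delta(t-s)\bigr]\Bigr\}\,.
\end{equation}

Suppose that $M\df\limsup_{t\to\infty}m(t)\in(0,\infty]$. Choose $t_n\to\infty$ with
$m(t_n)\to M$. If $M=\infty$, require also that $m(t_n)=\max_{[0,t_n]}m$. Set
$\Psi_n(s,\xi)\df\Psi(t_n+s,\xi)/m(t_n)$ for $s\in[-1,0]$. In either case
\eqref{memory}, with $\delta$ arbitrary, gives $\limsup_n\Psi_n\le1$ locally uniformly.
Since $\Psi_n$ is antisymmetric in $(x,y)$, it is locally bounded. By \eqref{doubled} and
the interior estimates, a subsequence converges locally uniformly on
$(-1,0]\times\R^{2d}$. The limit solves a nondegenerate linear parabolic equation with
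locally bounded drift and no zeroth order term. It is at most $1$, and it equals $1$
at a point of $\{0\}\times K\times K$. By the strong maximum principle it is identically
$1$. But it vanishes for $x=y$. Hence $M=0$, and \eqref{memory} gives
$\Psi(t,\cdot)\to0$ locally uniformly. In other words,
\begin{equation}\label{profile}
\varphi(t,\cdot)-\varphi(t,0)\;\to\;\varphi^*\qquad\text{locally uniformly}\,.
\end{equation}

It remains to treat $\varphi(t,0)$. Given $\varepsilon>0$, choose $t_0$ such that
$|\Phi(\tau,x)-\Phi(\tau,0)|\le\varepsilon$ for $\tau\ge t_0$ and $|x|\le1$. Fix
$C>2\max_{|x|\le1}L^+|x|^2$ and $t_0\le s<t$. Consider the two functions
$\pm\Phi(\tau,x)-2\varepsilon|x|^2-C\varepsilon\tau$ on $[s,t]\times\overline B_1$. Neither
has a maximum with $|x|=1$, by the choice of $t_0$. Neither has a maximum with $|x|<1$
and $\tau>s$, by \eqref{doubled}. So both maxima occur at $\tau=s$, and
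\[
|V(t,0)-V(s,0)-\beta(t-s)|\;\le\;\varepsilon+C\varepsilon(t-s)\,.
\]
By \eqref{link},
\[
\varphi(t,0)\;=\;\E^{-t}V(t,0)+\int_0^t\E^{s-t}\bigl(V(t,0)-V(s,0)\bigr)\,\D s\,.
\]
As $V(t,0)$ grows at most linearly, it follows that $\varphi(t,0)\to\beta$. With
\eqref{profile} this proves the convergence. Finally, if $(\beta',\varphi')$ is another
pair as in the statement, then $\varphi'+\beta'$ is a stationary solution of
\eqref{RVI}. It must therefore equal $\varphi^*+\beta$.
\end{proof}

\begin{remark}
Theorem~\ref{T3.1} applies to every game satisfying (A3$'$) of \cite{ABK}, and $\beta$
is then the value of the ergodic game by \cite[Theorem~2.2]{ABK}. Under geometric
ergodicity, \cite{ABK} also admits payoffs and initial data of the same order as $\cV$.
We do not treat that borderline growth.
\end{remark}

\section{Oscillation of the Value}
For a normalized game and $\varphi_0=0$, define
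\[
\underline\beta\df\liminf_{t\to\infty}\frac{V(t,0)}t\,,\qquad
\overline\beta\df\limsup_{t\to\infty}\frac{V(t,0)}t\,.
\]
By \eqref{link} and \eqref{basic},
\begin{equation}\label{cesaro}
\liminf_{t\to\infty}\varphi(t,0)\;\le\;\underline\beta\;\le\;\overline\beta\;\le\;
\limsup_{t\to\infty}\varphi(t,0)\,.
\end{equation}
So the relative value iteration fails to converge whenever
$\underline\beta<\overline\beta$.

\subsection{The upper bound}

\begin{theorem}\label{T4.1}
Every normalized game over $(b,\sigma)$ satisfies
\begin{equation}\label{bound}
\overline\beta-\underline\beta\;\le\;\rho\,\min\{\overline\beta,\,1-\underline\beta\}\,.
\end{equation}
The same holds for the lower and upper limits of $\alpha\psi_\alpha(0)$ as
$\alpha\downarrow0$.
\end{theorem}

\begin{proof}
Exchanging the players and replacing $\Bar h$ by $1-\Bar h$ gives a normalized game with
values $t-V$ and $\alpha^{-1}-\psi_\alpha$. It is therefore enough to prove
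$\underline\beta\ge(1-\rho)\overline\beta$. We may assume $\rho<1$. Take $r\in(\rho,1)$,
and let $K$ and $\cW$ be as in \eqref{foster}.

Fix $T>0$, and put
\[
c\df\frac1T\min_KV(T,\cdot)\ge0\,,\qquad z(t,x)\df c\,\bigl((1-r)(t-T)-\cW(x)\bigr)\,.
\]
We claim that $V\ge z$. On $[0,T]$ this holds because $z\le0\le V$. Suppose that it
holds on $[0,nT]$, and let $t\le nT$. The difference $D(s,x)\df V(t+s,x)-V(s,x)$
satisfies $\partial_sD\ge L^-D$ and $D(0,\cdot)\ge z(t,\cdot)$. Since $L^-z\ge-cr$,
comparison gives $D(s,\cdot)\ge z(t,\cdot)-crs$. Taking $s=T$, we obtain
\[
V(t+T,x)\;\ge\;cT+z(t,x)-crT\;=\;z(t+T,x)\qquad\forall x\in K\,.
\]
Outside $K$ we have $\partial_tz=c(1-r)\le L^-z$. Also $\partial_tV\ge L^-V$, because
$F[0]\ge0$. Comparison on $[nT,(n+1)T]\times K^c$ completes the induction.

Thus $\underline\beta\ge(1-r)\min_KV(T,\cdot)/T$ for every $T$. By \eqref{osc}, the
difference $V(T,0)-\min_KV(T,\cdot)$ is bounded in $T$. Hence
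$\underline\beta\ge(1-r)\overline\beta$, and we let $r\downarrow\rho$.

For the discounted values put $c\df\min_K\alpha\psi_\alpha$ and
$z\df\psi_\alpha-\alpha^{-1}-c\,\cW\le0$. Then
\[
F[z]\;\ge\;\alpha\psi_\alpha-c\,L^+\cW\;\ge\;c\,(1-r)\,.
\]
Comparison gives $\psi_{\alpha'}\ge z+c(1-r)/\alpha'$ for every $\alpha'$. Hence
$\liminf_{\alpha'\downarrow0}\alpha'\psi_{\alpha'}(0)\ge c(1-r)$, and we conclude by
\eqref{osc} as before.
\end{proof}

\subsection{Sharpness}
We use a gliding hump construction, in which the game is changed on successive distant
shells. The first lemma shows that a distant change has little effect at a given
horizon.

\begin{lemma}\label{L4.1}
Suppose that the operators of two normalized games agree on $B_R$, and let
$\ell_R\df\frac12\log(1+R^2)$. Then their values, with $\varphi_0=0$, satisfy
\[
|V(t,0)-V'(t,0)|\le\frac{\kappa t^2}{\ell_R}\,,\qquad
|\psi_\alpha(0)-\psi'_\alpha(0)|\le\frac{\kappa}{\alpha^2\ell_R}\,.
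\]
\end{lemma}

\begin{proof}
Use \eqref{extremal}, \eqref{basic} and the maximum principle in $B_R$. The barriers are
$t(\ell(x)+\kappa s)/\ell_R$ for $0\le s\le t$, and
$(\ell(x)+\kappa/\alpha)/(\alpha\ell_R)$.
\end{proof}

When $\rho<1$, each change must leave room for the next one to move the value again. The
following lemma makes this possible. It gives a function $w$ that carries the escaping
mass, and that can be switched off arbitrarily far from the origin. Both the part that
is kept and the part that is removed obey the same lower bound.

\begin{lemma}\label{L4.2}
Let $0<\rho<1$. There is $w\in C^2(\R^d)$ with $L^+w=\rho$ and the following property. For
all $R,\varepsilon>0$ there exists $\chi\in C^2(\R^d)$, equal to $w$ on $B_R$ and constant
outside a compact set, such that
\begin{equation}\label{switch}
L^+\chi\;\ge\;\rho-1-\varepsilon\,,\qquad L^+(w-\chi)\;\ge\;\rho-1-\varepsilon\,.
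\end{equation}
The functions $Aw$ and $A\chi$ are locally Lipschitz.
\end{lemma}

\begin{proof}
For each $n$ choose a control $v_n$ and a compactly supported Lipschitz function
$g_n\colon\R^d\to[0,1]$, vanishing on $B_n$, with $\eta_{v_n}(g_n)\ge\rho-1/n$.

\smallskip
\emph{Step 1.} We show that for $\alpha\in(0,1]$ the equation
\begin{equation}\label{root}
L^+f+g_n\;=\;\sqrt{\alpha f}
\end{equation}
has a solution $f\in C^2_c(\R^d)$ with $0\le\alpha f\le1$. The square root replaces the
usual discount term in order to force compact support, an effect familiar from
\cite{BBC}.

Let $\theta\df(2-\delta\ell)^+$ and $\Bar f\df\theta^4/\alpha$. For $\delta\le1$,
\eqref{ell} gives $L^+\Bar f\le8\kappa\delta\theta^2/\alpha$. Choose $\delta>0$ so small
that $L^+\Bar f\le\theta^2/2$ everywhere and $\theta^2\ge2$ on $\supp g_n$. Then
$L^+\Bar f+g_n\le(\alpha\Bar f)^{1/2}$. Let $B$ be an open ball containing the compact
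support of $\Bar f$. By Schauder's fixed point theorem and elliptic regularity, the
problem
\[
L^+f+g_n=\min\bigl\{1,\sqrt{\alpha f^+}\bigr\}\ \text{ in }B\,,\qquad
f=0\ \text{ on }\partial B
\]
has a classical solution. Apply the maximum principle in turn on the sets $\{f<0\}$,
$\{f>1/\alpha\}$ and $\{f>\Bar f\}$. It shows that they are empty. So $f$ vanishes near
$\partial B$, and its extension by zero solves \eqref{root}.

\smallskip
\emph{Step 2.} Since $|L^+f|\le1$, \eqref{osc} gives $|f-f(0)|\le Q$ for all $n$ and
$\alpha$. Hence $|\sqrt{\alpha f}-\sqrt{\alpha f(0)}|\le\sqrt{\alpha Q}$. Take a ball that
contains $B_n\cup\supp g_n$ and has $\eta_{v_n}$-measure at least $1-1/n$. Choose
$\alpha_n$ such that $\sqrt{\alpha_nQ}\le1/n$ on this ball. Write $f_n$ for the
corresponding solution, and let $c_n\df\sqrt{\alpha_nf_n(0)}\le1$. Then
\[
c_n-1-\tfrac1n\;\le\;L^+f_n\;\le\;1\ \text{ on }\R^d\,,\qquad
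|L^+f_n-c_n|\le\tfrac1n\ \text{ on }B_n\,.
\]
Moreover $c_n\ge\rho-3/n$, because
\[
0\;=\;\eta_{v_n}(L^{v_n}f_n)\;\le\;\eta_{v_n}\bigl(\sqrt{\alpha_nf_n}-g_n\bigr)
\;\le\;c_n+\tfrac2n-\rho+\tfrac1n\,.
\]

\smallskip
\emph{Step 3.} By the $W^{2,p}$ estimates the gradients of $f_n$ are locally bounded,
uniformly in $n$. So $\sqrt{\alpha_nf_n}$ is bounded in $C^{1/2}_{loc}$, and the Schauder
estimates apply to \eqref{root}. Along a subsequence, $c_n\to c\in[\rho,1]$ and
\[
w_n\;\df\;\frac\rho c\,\bigl(f_n-f_n(0)\bigr)\;\to\;w\qquad\text{in }C^2_{loc}\,.
\]
The limit satisfies $L^+w=\rho$, which shows that $Aw$ is locally Lipschitz. Since
$\frac\rho c(c-1)\ge\rho-1$, there are numbers $\varepsilon_n\to0$ with
\[
\rho-1-\varepsilon_n\;\le\;L^+w_n\;\le\;1+\varepsilon_n\qquad\text{on }\R^d\,.
\]
Each $w_n$ is constant outside a compact set. By mollifying we may assume that it is
smooth, without losing these properties. Put $\chi\df w_n+\zeta_R(w-w_n)$. For large $n$
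we have $\rho-1-\varepsilon\le L^+\chi\le1+\varepsilon$. This gives \eqref{switch}, since
$L^+(w-\chi)\ge\rho-L^+\chi$.
\end{proof}

\begin{theorem}\label{T4.2}
Let $0\le\beta_0<\beta_1\le1$ satisfy
\begin{equation}\label{strict}
\beta_1-\beta_0\;<\;\rho\,\min\{\beta_1,\,1-\beta_0\}\,.
\end{equation}
Then there is a normalized game over $(b,\sigma)$ for which $\beta_0$ and $\beta_1$ are
both limit points of $V(t,0)/t$ as $t\to\infty$, and of $\alpha\psi_\alpha(0)$ as
$\alpha\downarrow0$.
\end{theorem}

\begin{proof}
Let $\gamma_k\df\beta_1$ for even $k$ and $\gamma_k\df\beta_0$ for odd $k$. We construct
normalized games $G_0,G_1,\dots$ that differ only in their payoffs, with two properties.
\begin{itemize}
\item[(i)] In $G_k$, both $V(t,0)/t$ and $\alpha\psi_\alpha(0)$ converge to $\gamma_k$.
\item[(ii)] Given $G_k$ and any sufficiently large $R_k$, we can choose $G_{k+1}$ equal to
$G_k$ on $B_{R_k}$.
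\end{itemize}
This suffices. Indeed, by (i) there are $t_k>k$ and $\alpha_k\le2^{-k}$ at which the two
quantities for $G_k$ are within $2^{-k}$ of $\gamma_k$. Choose $R_k\uparrow\infty$ in (ii)
with $\kappa(t_k+\alpha_k^{-1})\le2^{-k}\ell_{R_k}$. The payoffs are eventually constant
in $k$ on each ball, so they define a normalized game that agrees with $G_k$ on $B_{R_k}$
for all $k$. By Lemma~\ref{L4.1}, in this game $V(t_k,0)/t_k$ and
$\alpha_k\psi_{\alpha_k}(0)$ are within $2^{1-k}$ of $\gamma_k$.

\smallskip
\emph{Case 1: $\rho=1$.} Let $U_1$ and $U_2$ be singletons, and take the drift of
Lemma~\ref{L2.2}\,(c). Define the payoffs by $h_0\df\gamma_0$ and
$h_{k+1}\df\zeta_{R_k}h_k+(1-\zeta_{R_k})\gamma_{k+1}$. Then (ii) is clear. Property (i)
holds because $h_k=\gamma_k$ outside a ball, and the mean fraction of time spent in that
ball tends to zero.

\smallskip
\emph{Case 2: $0<\rho<1$.} Put $\lambda\df(\beta_1-\beta_0)/\rho$. By \eqref{strict} there is
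$\varepsilon>0$ such that
\begin{equation}\label{slack}
\lambda(1-\rho+\varepsilon)\;\le\;\min\{\beta_0,\,1-\beta_1\}\,.
\end{equation}
Let $w$ be as in Lemma~\ref{L4.2}. Call a pair $p,q\in C^2(\R^d)$ a \emph{splitting} if
$Ap$ and $Aq$ are locally Lipschitz and
\[
p+q=w\,,\qquad L^+p\ge\rho-1-\varepsilon\,,\qquad L^+q\ge\rho-1-\varepsilon\,.
\]

To a splitting we associate a game in which Player~1 proposes two controls and Player~2
selects one of them. That is, $U_1\df U\times U$, $U_2\df\{0,1\}$, and
\begin{align*}
\Bar b\bigl(x,(u,u'),0\bigr)&\df b(x,u)\,,&\Bar h\bigl(x,(u,u'),0\bigr)&\df1\,,\\
\Bar b\bigl(x,(u,u'),1\bigr)&\df b(x,u')\,,&
\Bar h\bigl(x,(u,u'),1\bigr)&\df\beta_0+\lambda L^{u'}q(x)\,.
\end{align*}
Player~1 can optimize her two proposals separately. Hence
\[
F[f]\;=\;\min\bigl\{L^+f+1\,,\;L^+(f+\lambda q)+\beta_0\bigr\}\,.
\]
(In the gradient variable this has the form of McShane's Lipschitz extension
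\cite{McShane}.) By \eqref{slack},
\[
\lambda L^+q+\beta_0\ge0\,,\qquad\lambda L^+p+1\ge\beta_1\,,\qquad
L^+(-\lambda q)+1\ge\lambda L^+p-\lambda\rho+1\ge\beta_0\,.
\]
Also $L^+(\lambda p+\lambda q)+\beta_0=\lambda\rho+\beta_0=\beta_1$. Therefore
\begin{equation}\label{two}
0\le F[0]\le1\,,\qquad F[\lambda p]=\beta_1\,,\qquad F[-\lambda q]=\beta_0\,.
\end{equation}
If a bounded $f$ solves $F[f]=c$ for a constant $c$, then comparison gives
$|V-ct|\le2\|f\|_\infty$ and $|\psi_\alpha-c/\alpha|\le2\|f\|_\infty$. So by \eqref{two},
both limits in (i) equal $\beta_1$ if $p$ is bounded, and both equal $\beta_0$ if $q$ is
bounded.

It remains to construct splittings $(p_k,q_k)$ in which $p_k$, for even $k$, and $q_k$,
for odd $k$, is constant outside a compact set $K_k$. Start with $(p_0,q_0)=(0,w)$. Let
$k$ be even, and let $R_k$ be any radius with $K_k\subset B_{R_k}$. Take $\chi$ from
Lemma~\ref{L4.2} for $R_k$ and $\varepsilon$, and set
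\[
p_{k+1}\df p_k+(w-\chi)\,,\qquad q_{k+1}\df q_k-(w-\chi)\,.
\]
On $B_{R_k}$ the pair is unchanged. On $K_k^c$ it equals $(w-\chi,\chi)$ up to additive
constants. These two open sets cover $\R^d$, so by \eqref{switch} the new pair is a
splitting. Moreover $q_{k+1}$ is constant outside a compact set. For odd $k$ interchange
$p$ and $q$. The associated games satisfy (i) and (ii).
\end{proof}

We can now answer the question of the introduction.

\begin{corollary}\label{C4.1}
Assume \textup{(A1)--(A2)}. Then
\begin{equation}\label{formula}
\sup\,\bigl(\overline\beta-\underline\beta\bigr)\;=\;\frac{\rho}{2-\rho}\,,
\end{equation}
where the supremum is over all normalized games over $(b,\sigma)$. The same formula holds
for the oscillation of $\alpha\psi_\alpha(0)$ as $\alpha\downarrow0$. The following are
equivalent.
\begin{itemize}
\item[(a)] The diffusion \eqref{sde} is uniformly stable.
\item[(b)] Condition \textup{(U)} holds.
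\item[(c)] The relative value iteration converges locally uniformly for every game over
$(b,\sigma)$ with $F[0]$ bounded and every bounded $\varphi_0\in C^2(\R^d)$.
\item[(d)] $V(t,0)/t$ converges for every normalized game over $(b,\sigma)$.
\item[(e)] $\alpha\psi_\alpha(0)$ converges for every normalized game over $(b,\sigma)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\Delta\df\overline\beta-\underline\beta$. Bounding the minimum in \eqref{bound} by the
mean gives $2\Delta\le\rho(1+\Delta)$, that is, $\Delta\le\rho/(2-\rho)$. Conversely, if
$0<\Delta<\rho/(2-\rho)$, then $\beta_0=(1-\Delta)/2$ and $\beta_1=(1+\Delta)/2$ satisfy
\eqref{strict}. This proves \eqref{formula} and its discounted version. Hence (a), (d)
and (e) are equivalent. Finally, (a) implies (b) by Lemma~\ref{L2.2}, (b) implies (c) by
Theorem~\ref{T3.1}, and (c) implies (d) by \eqref{cesaro}.
\end{proof}

\begin{remark}
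In Case~2 every pair of stationary strategies is stable. By \eqref{basic} and
\eqref{osc}, the iterates $\varphi(t,\cdot)$ are locally bounded uniformly in $t$. The
ergodic Isaacs equation also has solutions, by \eqref{two}. The iteration fails because
these solutions have different constants, and the value per unit time follows each of
them on its own sequence of horizons.
\end{remark}

\section{Stability without Uniform Stability}
We show that the case $0<\rho<1$ does occur. In the example the control acts only on the
drift of one coordinate, and that coordinate sets the volatility of the other. Under high
volatility the state reaches a level $N$ at a rate of order $1/N$. If the volatility is
then lowered, the descent takes a time of order $N$. The same balance between rare and
long excursions underlies the chain of Fisher and Ross \cite{FR}.

\begin{theorem}\label{T5.1}
For every $r\in(0,1)$ there is a controlled diffusion in $\R^2$, with $U=[0,1]$ and smooth
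coefficients satisfying \textup{(A1)--(A2)}, whose escaping mass is $r$. In particular,
all its stationary Markov controls are stable, and their invariant measures are not
tight.
\end{theorem}

\begin{proof}
Write $x=(y,z)$, $\langle y\rangle\df\sqrt{1+y^2}$ and $\omega(z)\df z^2/(1+z^2)$. For
$0<\mu<\frac1{2\pi}$ consider
\begin{equation}\label{example}
\begin{split}
\D Y&\;=\;-\mu\,\frac{Y}{\langle Y\rangle}\,\D t+\sqrt{2\bigl(1+Y^2\omega(Z)\bigr)}\;\D W_1\,,\\
\D Z&\;=\;(u-Z)\,\D t+\frac{\sqrt2}{\langle Y\rangle}\;\D W_2\,,\qquad u\in[0,1]\,.
\end{split}
\end{equation}
Conditions (A1)--(A2) hold. For all $u$,
\begin{equation}\label{ex1}
L^u\langle y\rangle\;\le\;\frac2{\langle y\rangle}-\mu\,,\qquad L^uz^2\;\le\;3-z^2\,.
\end{equation}
Hence $L^+\bigl(\langle y\rangle+\frac\mu6z^2\bigr)\le-\frac\mu4$ outside a compact set.
By Lemma~\ref{L2.2}\,(a), $\rho<1$.

For a lower bound use the control $v$ that takes $u=1$ when $|y|\le N$ and $u=0$
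otherwise. Let $\eta\df\eta_v$. For $G\df y^2(1+z^2)$, the terms $\pm2y^2z^2$ in $L^uG$
cancel, and
\[
L^uG\;=\;2(1+z^2)-\frac{2\mu y^2(1+z^2)}{\langle y\rangle}+\frac{2y^2}{1+y^2}+2uzy^2\,.
\]
Therefore
\[
L^v(G+4z^2)\;\le\;16+2N^2|z|-2z^2\;\le\;C_N\,.
\]
Since $G+4z^2\ge|x|^2$, we get $\Exp_0|X(t\wedge\tau)|^2\le C_Nt$ for the exit time $\tau$
of any ball.

Let $f(y)\df\int_0^y\arctan s\,\D s$. This function has linear growth, and
\[
L^vf\;=\;\frac{1+y^2\omega(z)}{1+y^2}-\mu\,\frac{y\arctan y}{\langle y\rangle}
\]
is bounded and at least $\omega(z)-\pi\mu/2$. The second moment bound lets us remove the
stopping in Dynkin's formula, and it gives
\[
\Exp_0\int_0^tL^vf\bigl(X(s)\bigr)\,\D s\;=\;\Exp_0f\bigl(Y(t)\bigr)\;=\;O(\sqrt t)\,.
\]
By the ergodic theorem $\eta(L^vf)=0$, so $\eta(\omega)\le\pi\mu/2$.

By \eqref{ex1}, $\eta(z^2)\le3$. Taking expectations in the stationary equation for $Z$
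gives $\eta(z)=\eta(\{|y|\le N\})$. By the Cauchy--Schwarz inequality,
\[
\eta(B_N)^2\;\le\;\eta(z)^2\;\le\;\eta(\omega)\,\eta(1+z^2)\;\le\;2\pi\mu\,.
\]
As $N$ is arbitrary, $1-\sqrt{2\pi\mu}\le\rho<1$.

Now choose $\mu$ so that $\rho\ge r$, and $R$ so that $\inf_v\eta_v(\zeta_R)>0$. For
$s\ge0$ divide the generator by $1+s\zeta_R$. This time change preserves (A1)--(A2) and
stability, and the new invariant measures are proportional to $(1+s\zeta_R)\eta_v$. The
new escaping mass is
\[
\rho(s)\;=\;\lim_{N\to\infty}\;\sup_v\;\frac{\eta_v(B_N^c)}{1+s\,\eta_v(\zeta_R)}\,.
\]
It is Lipschitz in $s$, equals $\rho$ at $s=0$, and tends to zero as $s\to\infty$. Hence
it takes the value $r$.
\end{proof}

\begin{remark}\label{R5.1}
The abstract of \cite{AB10} states that, for nondegenerate controlled diffusions,
stability of all stationary Markov controls implies tightness of the invariant measures.
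System \eqref{example} shows that this fails under (A1)--(A2) when $d=2$. The weaker
conclusion $\rho<1$ does hold, as Lemma~\ref{L2.2}\,(c) confirms. When $d=1$ tightness
also holds. In that case the density of $\eta_v$ is proportional to
$a(x)^{-1}\exp\bigl(\int_0^x2b_v/a\bigr)$, where $b_v$ is the drift under $v$. This
function is largest, at every $x$, for the control that pushes away from the origin as
strongly as possible, and its integral over $[-1,1]$ is bounded below uniformly in $v$.
So the plane is the first dimension in which \eqref{formula} takes values other than $0$
and $1$.
\end{remark}

\end{document}
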